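# Sampling through Koopman Dictionaries: Polynomial Cost from a Simulator and the Span of the Slow Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral samplers use Koopman eigenfunctions to obtain convergence rates that are free of the Poincaré constant. We show that finitely many slow modes also remove this constant from the total cost of sampling. Consider a Langevin diffusion on a compact manifold of diameter $D$, with Bakry–Émery curvature at least $-\beta$ and eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. Suppose that we can restart short simulations from visited states, and can evaluate $m$ functions whose span contains the constants and the $r$ slowest eigenfunctions. From one arbitrary starting point we construct, with probability $1-\delta$, a sampler whose density relative to the target lies in $[e^{-\varepsilon},e^{\varepsilon}]$. The expected cost, in exact real arithmetic, is polynomial in $m$, $\beta D^2$, $\beta/\lambda_{r+1}$, $1/\varepsilon$ and $\log(1/\delta)$. The potential, the slow eigenvalues and samples from the target are never used. This follows from a theorem for Markov chains that need not be reversible. Under two regularity conditions, the dictionary only has to reproduce nonnegative forecasts within a polynomial factor. We also show that exponentially small mean-square error in the slow eigenfunction does not suffice for any algorithm.

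## 1. Introduction

A metastable system is easy to simulate for a short time and hard to simulate until equilibrium. Its invariant law $\pi$ is spread over several wells, and a trajectory may need exponentially long to move between them. The obstruction is often confined to a few slow eigenfunctions of the Koopman operator. It is natural to ask whether information about these few functions makes sampling easy.

Laplacian-adjusted Wasserstein gradient descent (Chewi et al., 2020) suggests that it should. With the whole spectrum of the Langevin generator, its mean-field flow converges at a rate independent of the Poincaré constant. Xu et al. (2025) proposed Koopman Spectral Wasserstein Gradient Descent (KSWGD), which uses $r$ eigenpairs learned from trajectories and no potential. Their bounds concern densities, assume control of the spectral tail and the estimation error along the flow, and end at a truncation floor. They do not count particles or trajectory data. The amount of data is a serious issue, because equilibrium samples visit the transition regions with exponentially small probability (Xu and Ishikawa, 2026).

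Other approaches use different information. Koehler et al. (2024) sample in polynomial time under a lower bound on $\lambda_{r+1}$, but they start from samples of $\pi$. Umbrella sampling has relative error bounds (Lee et al., 2026), and it samples biased versions of the target. Weighted ensemble and trajectory stratification use only unbiased dynamics (Huber and Kim, 1996; Bhatt et al., 2010; Dinner et al., 2018; Aristoff et al., 2023), and Strahan et al. (2024) accelerate stratification with a basis expansion. These are the algorithms closest to ours. The closest complexity result is that of Cheng and Weare (2024), who bound the asymptotic relative variance of rare-event predictions by a polynomial in the number of states of a finite chain. We know of no earlier polynomial bound for sampling when the only information is a linear span of observables. A grid of bins in $r$ eigenfunction coordinates would have size exponential in $r$.

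We give such a bound for a new algorithm, *Koopman Dictionary Splitting* (KDS). Like extended dynamic mode decomposition (Williams et al., 2015), it takes a dictionary and learns a Koopman matrix from trajectories. It differs from KSWGD in two respects: it clones and kills particles in place of transporting them, and it needs a simulator in place of a fixed data set.

The paper makes three contributions. First, under two regularity assumptions, KDS has polynomial cost whenever the dictionary reproduces nonnegative forecasts within a polynomial factor (Theorem 4.7). Reversibility is not needed. Second, for Langevin diffusions on compact manifolds with a curvature lower bound, any dictionary spanning the constants and the first $r$ eigenfunctions qualifies, and $\lambda_{r+1}$ replaces $\lambda_1$ in the cost (Corollary 4.10). If the eigenpairs themselves are known, the dependence on accuracy is $\log(1/\varepsilon)$. Third, we show that a dictionary with mean-square error $e^{-d/20}$ in dimension $d$ can leave sampling exponentially hard (Theorem 6.1).

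## 2. Preliminaries

### 2.1 Markov Dynamics and Access Model

Let $T$ be a Markov kernel on a standard Borel space $\mathcal X$, with invariant law $\pi$. Kernels act on functions to their right and on measures to their left. Inequalities between kernels are meant row by row, as measures. We write
$$\mu\approx_\varepsilon\mu'\quad\text{if}\quad e^{-\varepsilon}\mu'\le\mu\le e^{\varepsilon}\mu' .$$
For probability measures this bounds both KL divergence and total variation by $\varepsilon$. It also gives relative accuracy on sets of arbitrarily small mass.

The algorithm receives one state $x_0$ and two oracles.

- A *simulator* returns a fresh sample of $T(x,\cdot)$, where $x$ is $x_0$ or a state returned earlier.
- A measurable *dictionary* $\psi:\mathcal X\to\mathbb R^m$ can be evaluated at those states.

*Cost* means the number of oracle calls and exact real arithmetic operations. Upper bounds on the constants in our assumptions are part of the input.

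### 2.2 Koopman Operator

Fix a lag of $L$ steps and put $P=T^L$. The function $Pf(x)=\mathbb E[f(X_L)\mid X_0=x]$ is the forecast of the observable $f$.

For a diffusion we write $\mathcal T^t=e^{t\mathcal A}$ for the Koopman semigroup. We consider two cases. In both, $\beta>0$, the state space has diameter $D$, and one simulator call runs the diffusion for a chosen time at most $1/\beta$.

**(R)** $\mathcal X$ is a compact connected Riemannian manifold whose boundary is empty, or is convex and reflecting. Here $\mathcal A=\Delta-\langle\nabla V,\nabla\cdot\rangle$, with $V\in C^3$ and $\mathrm{Ric}+\nabla^2V\ge-\beta$. The target is $\pi\propto e^{-V}$. The $L^2(\pi)$-orthonormal eigenpairs of $-\mathcal A$ are $(\lambda_k,\phi_k)$, with $\phi_0=1$. Set $n_0=\lceil6\beta D^2\rceil$.

**(N)** $\mathcal X$ is a flat $d$-dimensional torus and $\mathcal A=\Delta+\langle b,\nabla\cdot\rangle$, with $b\in C^2$ and $\|\nabla b\|_{\rm op}\le\beta$. The drift need not be a gradient. Set $n_0=\lceil6\beta D^2+7d\rceil$.

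## 3. Koopman Dictionary Splitting

### 3.1 Operator-Theoretic Foundation

Define
$$\mathcal H=\{Pf:\ f\ge0\text{ bounded and measurable}\},\qquad \mathcal V=\{\langle\theta,\psi\rangle:\theta\in\mathbb R^m\}.$$
The cone $\mathcal H$ contains $1$ and is preserved by $T$. It contains the probability of ending in any given well, as a function of the starting point.

We do not know which wells exist, so we cannot choose one element of $\mathcal H$ to guide the simulation. If every element is comparable to a function in $\mathcal V$, however, a single allocation of particles serves all of them.

### 3.2 Particle Dynamics

An *ensemble* is a measure $\nu=\sum_{i=1}^Mw_i\delta_{x_i}$ with positive weights. Put $v_i=w_i\psi(x_i)$. Lemma A.1 uses $\ell_1$ Lewis weights to compute a positive probability vector $p$ with
$$|\langle\theta,v_i\rangle|\le2m\,p_i\sum_j|\langle\theta,v_j\rangle|\qquad\text{for all }i\text{ and }\theta.\tag{1}$$
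To *resample* $\nu$, draw $I_1,\dots,I_M$ independently from $p$. Place particle $k$ at $x_{I_k}$, with weight $w_{I_k}/(Mp_{I_k})$.

The process $\mathrm{Split}(x,M)$ starts with $M$ particles at $x$, each of weight $1/M$. At each step it resamples and then moves every particle independently by $T$. We write $\nu^k$ for the ensemble after $k$ lags, that is, after $kL$ steps.

### 3.3 Data-Driven Koopman Matrix and Algorithm

The parameters used here are fixed in (2) below. Put
$$\bar P=\frac1\ell\sum_{k=1}^{\ell}P^k,\qquad Q=P^2\bar P,\qquad R=\gamma\sum_{k\ge0}(1-\gamma)^kQ^k .$$

**Anchors.** Run $\mathrm{Split}(x_0,M_1)$ for a number of lags that is uniform on $\{1,\dots,\ell\}$. Keep the position of the first particle and discard its weight. Call its law $\omega$. The *anchors* $z_1,\dots,z_J$ are independent draws from $\omega$.

**Matching.** The routine $\mathrm{Test}(x)$ draws $x'\sim P(x,\cdot)$ and then independent points $Y_1,\dots,Y_N\sim\bar P(x',\cdot)$. It returns the first $j$ such that
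$$\psi(z_j)\psi(z_j)^\top\preceq\sum_{i=1}^N\psi(Y_i)\psi(Y_i)^\top .$$
If there is none, it *fails* and returns $1$.

The routine $\mathrm{Match}(x)$ runs independent pairs of tests until the two answers in a pair agree, and returns that answer. If $A_0(x,j)$ is the law of $\mathrm{Test}(x)$, the law of $\mathrm{Match}(x)$ is
$$A(x,j)=\frac{A_0(x,j)^2}{\sum_kA_0(x,k)^2}.$$
The denominator is at least $1/J$, so at most $J$ pairs are needed on average.

**The matrix.** Define
$$B_j=P(z_j,\cdot),\qquad S=BR,\qquad C=SA .$$
Thus $C$ is a $J\times J$ stochastic matrix. The row $S_i$ is the law of the dynamics started at $z_i$ and run for
$$\tau=1+\sum_{t=1}^G(2+k_t)$$
lags. Here $\mathbb P(G=g)=\gamma(1-\gamma)^g$ for $g\ge0$, the $k_t$ are uniform on $\{1,\dots,\ell\}$, and all these variables are independent.

> **Algorithm 1 (KDS).** *Input:* $x_0$, the simulator and the dictionary.
>
> 1. Draw the anchors $z_1,\dots,z_J$.
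> 2. For each $i$, run $\mathrm{Split}(z_i,M_2)$ for $H$ lags. For $1\le k\le H$, resample a copy of $\nu^k$ and apply Match independently to its particles. Let $c_{ij}^k$ be the total weight receiving label $j$. Form $\tilde C_{ij}=\sum_{k\le H}\mathbb P(\tau=k)\,c^k_{ij}$.
> 3. Let $\hat C$ be the entrywise median of $8\lceil\log(2J^2/\delta)\rceil+1$ independent copies of $\tilde C$.
> 4. Find a probability vector $\hat q$ with $\sum_i\hat q_i\hat C_{ij}=\hat q_j\sum_k\hat C_{jk}$ for all $j$.
>
> *Output:* the sampler $\hat\pi=\hat qS$, which draws $i\sim\hat q$ and simulates $\tau$ lags from $z_i$.

Step 4 always has a solution, namely a stationary law of the jump process with rates $\hat C_{ij}$.

**Complexity.** Step 1 uses at most $JM_1\ell L$ simulator calls. One copy of Step 2 uses $O(J^2M_2HLN\ell)$ calls in expectation. The linear algebra has cost polynomial in these parameters and $m$. Each output sample uses at most $L(1+(\ell+2)/\gamma)$ calls in expectation.

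## 4. Error and Cost Analysis

We first treat general Markov chains and then verify the assumptions for diffusions.

### 4.1 Data-Driven Error Bounds

**Assumption 4.1 (Exponential range).** There is an integer $n\ge1$ such that $P(x,\cdot)\le e^nP(x',\cdot)$ for all $x,x'$.

It follows that $\mu P\le e^n\mu'P$ for all probability measures $\mu,\mu'$, and that $\pi$ is unique. The mixing time may be exponential in $n$.

**Assumption 4.2 (One-step regularity).** There is $\kappa\ge1$ such that $T(h^2)\le\kappa(Th)^2$ for all $h\in\mathcal H$.

On a finite space this holds with $1/\kappa$ equal to the smallest nonzero entry of $T$.

**Assumption 4.3 (Dictionary).** There is $K\ge1$ such that every $h\in\mathcal H$ admits $g\in\mathcal V$ with $h\le g\le Kh$.

The algorithm is not told $g$. The space $\mathcal V$ need not be invariant, and it may contain irrelevant functions. Taking $h=1$ shows that $\psi$ never vanishes.

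Let $\varepsilon,\delta\in(0,1)$, and enlarge $n$ so that $n\ge\log(2/\delta)$. With $\chi(a)=2n+2\log(7/a)$, set
$$\begin{gathered}
\ell=8n,\quad \Gamma=\lceil4\kappa mKL\rceil,\quad M_1=\Gamma\ell,\quad J=1536\,n\ell M_1,\quad N=384\,n\ell m,\\
\Lambda=\sqrt J\,(KN+1),\quad \zeta=\frac{\varepsilon}{6J},\quad \gamma_0=\frac1{2\Lambda},\quad \gamma=\frac{\zeta\gamma_0}{\chi(\gamma_0)},\\
H=1+(\ell+2)\Big\lceil\frac{n+\log(8J/\zeta)}{\gamma}\Big\rceil,\quad
M_2=\Big\lceil\frac{2^{11}J^2\Lambda^2\chi(\gamma)^2\,\Gamma H}{\zeta^2}\Big\rceil .
\end{gathered}\tag{2}$$

**Proposition 4.4 (Relative accuracy of splitting).** Under Assumptions 4.2 and 4.3, $\mathrm{Split}(x,M)$ satisfies $\mathbb E\nu^k=P^k(x,\cdot)$. If $h\in\mathcal H$, $0\le\varphi\le h$ and $M\ge\Gamma k$, then
$$\operatorname{Var}(\nu^k\varphi)\le\frac{\Gamma k}{M}\,\big(P^kh(x)\big)^2 .$$

*Proof.* See Appendix A.2.

**Proposition 4.5 (Anchors from one starting point).** Under Assumptions 4.1–4.3, with probability at least $1-\delta/2$ the anchors satisfy
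$$\sum_{j=1}^J\sqrt{A(x,j)}\;B_j\le\Lambda\,Q(x,\cdot)\qquad\text{for every }x\in\mathcal X.\tag{3}$$

*Proof.* See Appendix A.3.

In particular $AB\le\Lambda Q$. Restarting from a matched anchor can increase the probability of a transition, however rare, by at most the factor $\Lambda$ relative to $Q$.

**Proposition 4.6 (Error with the exact matrix).** Under Assumption 4.1 and (3), $C$ has a unique stationary vector $q$, and $qS\approx_{\varepsilon/2}\pi$.

*Proof.* See Appendix A.4.

**Theorem 4.7 (Polynomial cost).** Let Assumptions 4.1–4.3 hold, and let $x_0$ be arbitrary. With probability at least $1-\delta$, Algorithm 1 returns a sampler with
$$e^{-\varepsilon}\pi\le\hat\pi\le e^{\varepsilon}\pi .$$
Its expected cost, and the expected cost of each independent sample from $\hat\pi$, are bounded by a universal polynomial in $m$, $K$, $\kappa$, $L$, $n$, $1/\varepsilon$ and $\log(1/\delta)$.

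*Proof.* See Appendix A.5.

**Remark 4.8.** The dictionary error $K$ affects the cost but leaves no error floor. No assumption is made on the path of the algorithm or on the accuracy of the learned matrix.

### 4.2 Diffusions and Slow Eigenfunctions

**Corollary 4.9 (Diffusions).** In case (R) or (N), suppose that Assumption 4.3 holds for $P=\mathcal T^s$ with some $s\ge3/\beta$. Then the conclusion of Theorem 4.7 holds, with cost polynomial in $m$, $K$, $\beta s$, $n_0$, $1/\varepsilon$ and $\log(1/\delta)$.

**Corollary 4.10 (Slow eigenfunctions).** In case (R), let $r\ge1$ and $0<\alpha\le\lambda_{r+1}$.

1. Suppose that $1\in\mathcal V$ and that each of $\phi_1,\dots,\phi_r$ lies within uniform distance $e^{-2n_0}/(4\sqrt r)$ of $\mathcal V$. Then the conclusion of Theorem 4.7 holds, with cost polynomial in $m$, $\beta D^2$, $\beta/\alpha$, $1/\varepsilon$ and $\log(1/\delta)$.
2. Suppose that the eigenpairs $(\lambda_k,\phi_k)_{k\le r}$ are given exactly. Then the same accuracy is attained after preprocessing of expected cost $\mathsf p$, at expected cost $\mathsf p+O((\beta/\alpha)\log(1/\varepsilon))$ per sample. Here $\mathsf p$ is polynomial in $r$, $\beta D^2$, $\beta/\alpha$ and $\log(1/\delta)$.

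*Proof of both corollaries.* See Appendix A.6.

**Remark 4.11.** In case (R), the dimension enters the cost only through the displayed parameters. The condition $\lambda_{r+1}\ge\alpha$ holds for any mixture of $r+1$ measures with Poincaré constants at most $1/\alpha$ (Koehler et al., 2024).

**Remark 4.12.** Assumption 4.3 also tolerates large errors of a relative kind. Suppose it holds for $\psi$ in the setting of Corollary 4.9. Replace $\psi(x)$ by $c(x)\psi(\iota(x))$, where $c$ and $\iota$ are measurable, $1\le c\le K'$, and $\iota$ moves points by at most $(\beta n_0)^{-1/2}$. By the gradient bound (11), the assumption still holds, with constant $e^4KK'$.

## 5. Feynman–Kac Interpretation of KDS

Xu et al. (2025) relate KSWGD to the Feynman–Kac formula with zero potential, and leave nonzero killing for future work. In KDS, particle $i$ has $Mp_i$ offspring on average. The unweighted particles therefore follow a Feynman–Kac dynamics whose killing and cloning rates depend on the ensemble. The weights undo this selection, so the weighted ensemble remains unbiased for the original Koopman operator.

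To follow the Doob transform of one $h\in\mathcal H$, one would select particle $i$ with probability $w_ih(x_i)/\nu h$. Inequality (4) below says that $p$ dominates all these selection rules at once, up to the factor $2mK$. This is how the particles reach wells that the algorithm has not yet identified.

## 6. A Hidden-Well Example

Koopman estimators are usually assessed in $L^2(\pi)$. The next result shows that accuracy in this norm cannot replace Assumption 4.3, even when the error is exponentially small.

**Theorem 6.1.** For all large $d$, there are potentials $V_\theta$ on the unit sphere of $\mathbb R^d$ and dictionaries $\psi_\theta=(1,\varphi_\theta)$, indexed by unit vectors $\theta$, with the following properties.

1. Case (R) holds with $\beta=O(d^2)$, and $\lambda_2\ge d-2$.
2. The eigenfunction $\phi_1$ is within $L^2(\pi_\theta)$-distance $e^{-d/20}$ of the span of the dictionary.
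3. Let a query be an evaluation of $\psi_\theta$, $V_\theta$ or $\nabla V_\theta$ at any point, or a simulation from any point for time at most $1$. For every randomized algorithm making at most $e^{d/40}$ queries, there is a $\theta$ for which its output law is at total variation distance at least $2/5$ from $\pi_\theta$.

*Proof.* See Appendix A.7.

For the same targets, Corollary 4.10 gives cost polynomial in $d$ with the dictionary $(1,\phi_1)$.

## 7. Conclusion

For Langevin diffusions on compact manifolds with a curvature lower bound, a simulator and the span of the $r$ slowest modes suffice to sample at a cost governed by $\lambda_{r+1}$. Under Assumptions 4.1 and 4.2, the same algorithm handles irreversible dynamics whenever the dictionary reproduces nonnegative forecasts within a polynomial factor.

Our polynomial has high degree, so the result concerns complexity and does not establish practical efficiency. We have not treated unbounded state spaces, or the question of whether the deterministic KSWGD update admits a comparable bound.

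## Appendix A. Theory

### A.1 Three Auxiliary Lemmas

**Lemma A.1.** For nonzero $v_1,\dots,v_M\in\mathbb R^m$, a positive probability vector satisfying (1) can be computed at cost polynomial in $M$ and $m$.

*Proof.* Work in the span of the $v_i$. By Lewis (1978), there are $u_i>0$ with
$$u_i^2=v_i^\top W^{-1}v_i,\qquad W=\sum_jv_jv_j^\top/u_j .$$
Cohen and Peng (2015) show that iterating this equation from $u\equiv1$ approximates every $u_i$ within any fixed factor greater than one in $O(\log\log M)$ rounds.

We have $\sum_iu_i=\operatorname{tr}(W^{-1}W)\le m$. By Cauchy–Schwarz, $|\langle\theta,v_i\rangle|\le u_i(\theta^\top W\theta)^{1/2}$. Hence
$$\theta^\top W\theta=\sum_j\frac{\langle\theta,v_j\rangle^2}{u_j}\le(\theta^\top W\theta)^{1/2}\sum_j|\langle\theta,v_j\rangle| ,$$
and so $|\langle\theta,v_i\rangle|\le u_i\sum_j|\langle\theta,v_j\rangle|$. Normalizing a $\sqrt2$-approximation of $u$ gives $p_i\ge u_i/(2m)$. ∎

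The next lemma is the entrywise perturbation bound of O'Cinneide (1993). See Thiede et al. (2015) for sharper forms.

**Lemma A.2.** Let $C,C'$ be $J\times J$ stochastic matrices with $|C'-C|\le\zeta C$ entrywise, where $\zeta\le1/2$. If $C$ has a strictly positive column, then both have unique stationary vectors $q,q'$, and $q'\approx_{3(J-1)\zeta}q$.

*Proof.* In both chains some state is reachable from every state, which gives uniqueness. By the Markov chain tree theorem (Anantharam and Tsoucas, 1989), $q_j$ is proportional to a sum of products of $J-1$ entries of $C$, one product for each spanning tree directed toward $j$. Each product changes by a factor between $(1-\zeta)^{J-1}$ and $(1+\zeta)^{J-1}$. Finally, $(1+\zeta)/(1-\zeta)\le e^{3\zeta}$. ∎

**Lemma A.3.** Let $0<a\le1/2$, and suppose that $0\le s_k\le2e^n(1-a)^ks_0$ for all $k\ge0$. Then
$$\sum_kks_k\le\frac{\chi(a)}a\sum_ks_k .$$

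*Proof.* We may assume $s_0>0$. Let $\bar k$ be the mean of the law proportional to $s_k$. Jensen's inequality gives
$$e^{a\bar k/2}\le\frac{\sum_ke^{ak/2}s_k}{s_0}\le2e^n\sum_ke^{-ak/2}\le\frac{7e^n}a .$$
Take logarithms. ∎

### A.2 Proof of Proposition 4.4

Let $\nu$ be an ensemble and $h\in\mathcal H$. Apply (1) to the function $g=\langle\theta,\psi\rangle$ of Assumption 4.3. This gives
$$w_ih(x_i)\le2mK\,p_i\,\nu h,\qquad\text{hence}\qquad\sum_i\frac{w_i^2h(x_i)^2}{p_i}\le2mK(\nu h)^2 .\tag{4}$$

We use the standard martingale decomposition for particle systems (Del Moral, 2004). Let $\nu_t$ be the ensemble after $t$ steps. Put $h_t=T^{kL-t}h\in\mathcal H$ and $\varphi_t=T^{kL-t}\varphi\le h_t$.

Given $\nu_t$, the next ensemble is a sum of $M$ independent, identically distributed terms with total mean $\nu_tT$. This proves unbiasedness and shows that $\nu_t\varphi_t$ is a martingale. By Assumption 4.2 and (4),
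$$\operatorname{Var}(\nu_{t+1}\varphi_{t+1}\mid\nu_t)\le\frac1M\sum_i\frac{w_i^2\,T(h_{t+1}^2)(x_i)}{p_i}\le a\,(\nu_th_t)^2,\qquad a=\frac{2\kappa mK}{M}.$$

The case $\varphi=h$ gives $\mathbb E(\nu_th_t)^2\le(1+a)^th_0(x)^2$. For general $\varphi$, summing the variances of the increments gives
$$\operatorname{Var}(\nu^k\varphi)\le\big((1+a)^{kL}-1\big)h_0(x)^2 .$$
Since $akL\le1$, the prefactor is at most $2akL\le\Gamma k/M$. ∎

### A.3 Proof of Proposition 4.5

**Step 1: the anchor law overlaps the future of every state.** We claim that for each $x$ there is a probability measure $\xi$ with
$$\xi\le2\ell\,\bar P(x,\cdot),\qquad\xi\le64M_1\ell\,\omega .\tag{5}$$

Put $\sigma_k=P^k(x,\cdot)$, $\mu_k=P^k(x_0,\cdot)$ and $D_k=\mathrm{KL}(\sigma_k\|\mu_k)$. We have $D_1\le n$ and $D_{\ell+1}\ge0$. Since $\ell=8n$, some $k\in\{1,\dots,\ell\}$ satisfies $D_k-D_{k+1}\le1/8$.

Let $f=d\sigma_{k+1}/d\mu_{k+1}$, chosen with values in $[e^{-n},e^n]$, and put $h=Pf$. Then $\mu_kh=1$, so $d\mu^*=h\,d\mu_k$ defines a probability measure. By Jensen's inequality,
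$$\mathrm{KL}(\sigma_k\|\mu^*)=D_k-\sigma_k(\log Pf)\le D_k-\sigma_{k+1}(\log f)=D_k-D_{k+1}\le\tfrac18 .$$
Pinsker's inequality gives $\sigma_k(Z)\le\mu^*(Z)+1/4$ for every measurable set $Z$.

Let $\omega_k$ be the law of the position of one particle of $\mathrm{Split}(x_0,M_1)$ after $k$ lags. The particles are exchangeable, and $\omega_k\le\ell\omega$. Proposition 4.4 gives $\mathbb E(\nu^kh)^2\le2$. By Cauchy–Schwarz,
$$\mu^*(Z)=\mathbb E\,\nu^k(h1_Z)\le\big(2\,\mathbb P(\text{some particle lies in }Z)\big)^{1/2}\le\big(2M_1\omega_k(Z)\big)^{1/2}.$$

Take $Z$ to be the positive set of the signed measure $\sigma_k-32M_1\omega_k$. Then $\omega_k(Z)\le1/(32M_1)$, so $\mu^*(Z)\le1/4$ and $\sigma_k(Z)\le1/2$. The conditional law $\xi=\sigma_k(\cdot\mid Z^c)$ satisfies (5).

**Step 2: the test rarely fails.** Fix the intermediate point $x'$ of the test, and take $\xi$ from (5) for $x'$. Write $\omega$ and $\bar P(x',\cdot)$ as mixtures containing $\xi$, with weights $1/(64M_1\ell)$ and $1/(2\ell)$ respectively. Call a draw *marked* if it comes from the component $\xi$.

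Divide the draws into $12n$ independent blocks, each with $128M_1\ell$ anchors and $32m\ell$ test points. A block has no marked anchor with probability at most $e^{-2}<1/4$. Its number of marked test points has mean $16m$ and variance at most $16m$. By Chebyshev's inequality, that number is below $8m$ with probability at most $1/4$.

Condition on the marks, and suppose that neither event occurs. The first marked anchor and the first $8m$ marked test points are independent samples of $\xi$. Let $v_0,\dots,v_{8m}$ be their feature vectors, with $v_0$ that of the anchor, and put $\Sigma=\sum_iv_iv_i^\top$.

The numbers $v_i^\top\Sigma^+v_i$ are exchangeable and sum to at most $m$. Hence $v_0^\top\Sigma^+v_0>1/2$ has probability at most $2m/(8m+1)<1/4$. Otherwise $v_0v_0^\top\preceq\Sigma/2$, that is,
$$v_0v_0^\top\preceq\sum_{i\ge1}v_iv_i^\top ,$$
and the test succeeds.

Each block therefore ensures success with probability at least $1/4$. Let $F(x')$ be the failure probability given $x'$ and the anchors. We have shown that $\mathbb EF(x')\le(3/4)^{12n}\le e^{-3n}$. By Fubini's theorem and Markov's inequality, $\pi F\le e^{-2n}$ with probability at least $1-e^{-n}\ge1-\delta/2$. On that event, Assumption 4.1 gives $PF(x)\le e^{-n}$ for every $x$.

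**Step 3: domination.** Let $f\ge0$ be bounded, put $h=Pf$, and take $g$ from Assumption 4.3. If the test succeeds and returns $j$, then
$$h(z_j)\le g(z_j)\le\Big(\sum_ig(Y_i)^2\Big)^{1/2}\le K\sum_ih(Y_i).$$
If it fails, we use $h(z_1)\le e^nQf(x)$, which follows from Assumption 4.1. Since $\mathbb Eh(Y_i)=P\bar PPf(x)=Qf(x)$, taking expectations gives
$$A_0Bf(x)\le(KN+1)\,Qf(x).$$
Finally $\sqrt{A(x,j)}\le\sqrt J\,A_0(x,j)$, which proves (3). ∎

### A.4 Proof of Proposition 4.6

We apply the regeneration idea of Nummelin (1978), with $J$ types of regeneration. By (3), the kernel $W=Q-\gamma_0AB$ satisfies $0\le W\le Q$ and $W1=1-\gamma_0$. For $u\in\{0,\gamma\}$, put $c_u=\gamma_0+u(1-\gamma_0)$ and
$$Q^{(u)}=(1-u)Q+uAB=(1-u)W+c_uAB,\qquad S^{(u)}=c_uB\sum_{k\ge0}(1-u)^kW^k .$$
The rows of $S^{(u)}$ are probability measures.

Suppose that a probability measure $\mu$ is invariant for $Q^{(u)}$. Iterating $\mu=(1-u)\mu W+c_u\mu AB$ gives
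$$\mu=(\mu A)S^{(u)} .\tag{6}$$
In particular, $\mu A$ is stationary for the matrix $S^{(u)}A$.

Every row of $C$ and of $S^{(0)}A$ dominates a positive multiple of $\pi A$, because $B_i\ge e^{-n}\pi$. Both matrices therefore have a strictly positive column, and $q$ is unique.

The law $\pi$ is invariant for $Q^{(0)}$. The law $\pi'=qS$ is invariant for $Q^{(\gamma)}$, because $\pi'=\gamma qB+(1-\gamma)\pi'Q$ and $q=\pi'A$.

It remains to compare $S^{(\gamma)}$ with $S^{(0)}$. Fix $i$ and a bounded $f\ge0$, and let $s_k=B_iW^kf$. For $k\ge1$, the measure $B_iW^{k-1}$ has mass $(1-\gamma_0)^{k-1}$. Assumption 4.1 gives
$$s_k\le B_iW^{k-1}Qf\le e^n(1-\gamma_0)^{k-1}s_0\le2e^n(1-\gamma_0)^ks_0 .$$
By Lemma A.3 and $(1-\gamma)^k\ge1-k\gamma$,
$$\Big(1-\frac{\gamma\chi(\gamma_0)}{\gamma_0}\Big)S^{(0)}_if\le S^{(\gamma)}_if\le\Big(1+\frac\gamma{\gamma_0}\Big)S^{(0)}_if .$$
Thus $|S^{(\gamma)}-S^{(0)}|\le\zeta S^{(0)}$.

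Lemma A.2, applied to $S^{(0)}A$ and $S^{(\gamma)}A$, gives $\pi'A\approx_{3(J-1)\zeta}\pi A$. Substituting in (6) gives $\pi'\approx_{3J\zeta}\pi$, and $3J\zeta=\varepsilon/2$. ∎

### A.5 Proof of Theorem 4.7

Condition on anchors satisfying (3). The entries of $C$ need not be estimated to relative accuracy. We instead measure their errors against
$$\rho_{ij}=\inf_f\frac{S_if}{S_jf},$$
where the infimum is over bounded $f\ge0$ with $S_jf>0$. We have $\rho_{ij}S_j\le S_i$ and $e^{-n}\le\rho_{ij}\le1$.

**Step 1: estimation.** Fix $i$, $j$ and such an $f$. Put
$$h=\frac{\Lambda\,QRf}{S_jf}\in\mathcal H .$$
Applying (3) to $Rf$ gives $\sqrt{A(\cdot,j)}\le h$. Since $A\le1$, it follows that $A(\cdot,j)\le\min(h,h^2)$.

Given $\nu^k$, the variable $c^k_{ij}$ has mean $\nu^kA(\cdot,j)$. By (4), its conditional variance is at most
$$\frac1{M_2}\sum_l\frac{w_l^2A(x_l,j)}{p_l}\le\frac{2mK}{M_2}(\nu^kh)^2 .$$
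Apply Proposition 4.4 with $\varphi=A(\cdot,j)$ and with $\varphi=h$. The law of total variance gives
$$\operatorname{Var}(c^k_{ij})\le\frac{2\Gamma H}{M_2}\big(P^kh(z_i)\big)^2 .$$
By Minkowski's inequality, the standard deviation of $\tilde C_{ij}$ is at most $(2\Gamma H/M_2)^{1/2}S_ih$.

Next, Lemma A.3 applies to $s_k=(1-\gamma)^kB_iQ^kf$ and gives
$$S_iQRf=\frac{\gamma^2}{1-\gamma}\sum_kks_k\le2\chi(\gamma)\,S_if .$$
So $S_ih\le2\Lambda\chi(\gamma)S_if/S_jf$. Taking the infimum over $f$ yields
$$\operatorname{Var}(\tilde C_{ij})\le\frac{8\Lambda^2\chi(\gamma)^2\,\Gamma H}{M_2}\,\rho_{ij}^2\le\frac14\Big(\frac{\zeta\rho_{ij}}{8J}\Big)^2 .$$

The bias of $\tilde C_{ij}$ is at most $\mathbb P(\tau>H)\le\zeta e^{-n}/(8J)\le\zeta\rho_{ij}/(8J)$. By Chebyshev's inequality, $\tilde C_{ij}$ is within $\zeta\rho_{ij}/(4J)$ of $C_{ij}$ with probability at least $3/4$. Hoeffding's inequality for the median and a union bound then show that, with probability at least $1-\delta/2$,
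$$|\hat C_{ij}-C_{ij}|\le\frac{\zeta\rho_{ij}}{4J}\qquad\text{for all }i,j.\tag{7}$$

**Step 2: conversion to a relative perturbation.** Assume (7). Put $E_{ij}=\hat C_{ij}-C_{ij}$ for $j\ne i$, and choose the diagonal so that $E1=0$. Then $|E_{ii}|\le\zeta/4$. Writing $|E|$ for the entrywise absolute value, we obtain
$$|E|\,S\le\tfrac\zeta2\,S .$$
In particular the rows of $|E|$ sum to at most $\zeta/2$, so $I-E$ is invertible.

Set $S'=(I-E)^{-1}S$. Its rows have total mass one, because $E1=0$. Moreover,
$$|S'-S|\le\sum_{k\ge1}|E|^kS\le\zeta S .$$
Hence $C'=S'A$ is stochastic and $|C'-C|\le\zeta C$.

The equations in Step 4 of the algorithm say that $\hat q(C+E)=\hat q$. The probability vector $u=\hat qC$ therefore equals $\hat q(I-E)$. Consequently
$$\hat\pi=\hat qS=uS',\qquad u=\hat\pi A=uC' .$$
Lemma A.2 gives $u\approx_{3(J-1)\zeta}q$, and so $\hat\pi\approx_{3J\zeta}qS$. Proposition 4.6 now gives $\hat\pi\approx_\varepsilon\pi$.

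The total failure probability is at most $\delta$. The cost bound follows from (2) and the counts in Section 3.3. ∎

### A.6 Proofs of Corollaries 4.9 and 4.10

We use three consequences of the curvature bound. For $h\in C^1$ and bounded positive $f$,
$$\mathcal T^t(h^2)-(\mathcal T^th)^2\le\frac{e^{2\beta t}-1}{\beta}\,\mathcal T^t|\nabla h|^2,\tag{8}$$
$$\frac{1-e^{-2\beta t}}{2\beta}\,\frac{|\nabla\mathcal T^tf|^2}{\mathcal T^tf}\le\mathcal T^t(f\log f)-\mathcal T^tf\,\log\mathcal T^tf,\tag{9}$$
$$(\mathcal T^tf(x))^2\le\mathcal T^t(f^2)(y)\,\exp\Big(\frac{\beta D^2}{1-e^{-2\beta t}}\Big).\tag{10}$$
These are the local Poincaré inequality, the reverse local log-Sobolev inequality and Wang's Harnack inequality (Bakry et al., 2014, Theorems 4.7.2, 5.5.2 and 5.6.1). For nongradient drifts and convex boundaries, see Wang (2014, Chapters 2 and 3).

**Assumption 4.1.** Put $t_0=1/\beta$ and $a=2\beta D^2$. In case (R), let $\mathfrak m=\pi$ and $c=0$. In case (N), let $\mathfrak m$ be normalized volume and $c=d$. Let $p_t(x,y)$ be the transition density with respect to $\mathfrak m$. It is continuous and positive.

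Write $p=p_{t_0}$. There is a transition density $p'$ at time $t_0$, of a diffusion satisfying the same hypotheses, with
$$e^{-c}p'(y,x)\le p(x,y)\le e^cp'(y,x).$$
In case (R), take $p'=p$. In case (N), take the diffusion with drift $-b$. Indeed, the adjoint generator is $\Delta-\langle b,\nabla\cdot\rangle-\operatorname{div}b$ and $|\operatorname{div}b|\le\beta d$, so the Feynman–Kac formula gives the comparison. In both cases $\mathfrak m\mathcal T^{t_0}\approx_c\mathfrak m$.

At time $t_0$, the exponential factor in (10) is at most $e^a$. Integrating (10) over $y$, and its square root over $x$, gives for every point $x$
$$(\mathcal T^{t_0}f(x))^2\le e^{a+c}\,\mathfrak m(f^2),\qquad(\mathfrak mf)^2\le e^{a+2c}\,\mathcal T^{t_0}(f^2)(x).$$
Take $f=p(x,\cdot)$ in the first inequality and $f=1/p(x,\cdot)$ in the second. Then
$$\mathfrak m\big(p(x,\cdot)^2\big)\le e^{a+c},\qquad\mathfrak m\big(1/p(x,\cdot)\big)\le e^{a+2c}.$$
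In particular $\mathfrak m(\log p(x,\cdot))\ge-a-2c$. The same bounds hold for $p'$.

Now $p_{2t_0}(x,y)$ is within a factor $e^c$ of $\int p(x,z)p'(y,z)\,\mathfrak m(dz)$. Cauchy–Schwarz from above and Jensen's inequality from below give
$$e^{-2a-5c}\le p_{2t_0}(x,y)\le e^{a+2c}.$$
Thus Assumption 4.1 holds with $n=n_0$ at every lag of at least $2t_0$.

**Assumption 4.2.** Let $s\ge3t_0$ and $h=\mathcal T^sf\not\equiv0$. Write $h=\mathcal T^{t_0}f_1$ with $f_1=\mathcal T^{s-t_0}f$. After scaling, $e^{-n_0}\le f_1\le1$. Then (9) gives
$$|\nabla h|^2\le3\beta n_0\,h^2 .\tag{11}$$
Take $L=\lceil18\beta n_0s\rceil$, $\eta=s/L$ and $T=\mathcal T^\eta$. By (8) and $e^{2\beta\eta}-1\le3\beta\eta$,
$$T(h^2)-(Th)^2\le9\beta n_0\eta\,T(h^2)\le\tfrac12T(h^2).$$
So $\kappa=2$ is admissible. Theorem 4.7 now proves Corollary 4.9.

**Corollary 4.10, part 1.** In case (R), Cauchy–Schwarz and the bound on $p_{2t_0}(x,x)$ give, for $t\ge2t_0$,
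$$\Big|p_t(x,y)-\sum_{k=0}^re^{-\lambda_kt}\phi_k(x)\phi_k(y)\Big|\le e^{n_0-\alpha(t-2t_0)} .\tag{12}$$

Take $s=3t_0+(2n_0+2)/\alpha$. Let $h=\mathcal T^sf\not\equiv0$, scaled so that $\pi f=1$. Then $e^{-n_0}\le h\le e^{n_0}$. Put $b_k=\pi(h\phi_k)$. We have $\sum_kb_k^2\le e^{n_0}$, and (12) gives
$$\Big|h-\sum_{k=0}^rb_k\phi_k\Big|\le e^{-n_0-2}.$$

Replace $\phi_1,\dots,\phi_r$ by their approximations in $\mathcal V$. This changes the sum by at most $e^{n_0/2}e^{-2n_0}/4\le e^{-n_0}/4$. The resulting $g_0\in\mathcal V$ satisfies $|g_0-h|\le h/2$. Hence $g=2g_0$ verifies Assumption 4.3 with $K=3$, and Corollary 4.9 applies.

**Corollary 4.10, part 2.** Apply part 1 with the dictionary $(\phi_0,\dots,\phi_r)$ and accuracy $1/4$. Let $t=2t_0+(n_0+\log(8/\varepsilon))/\alpha$. The density $\varrho$ of $\hat\pi\mathcal T^t$ with respect to $\pi$ lies in $[e^{-1/4},e^{1/4}]$. By (12), it is within $\varepsilon/8$ of
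$$\hat\varrho(y)=\sum_{k=0}^re^{-\lambda_kt}\,\mathbb E\big[e^{-\lambda_ks\tau}\big]\Big(\sum_i\hat q_i\phi_k(z_i)\Big)\phi_k(y).$$
The expectation is an explicit geometric series, so $\hat\varrho$ can be evaluated.

Draw $Y\sim\hat\pi\mathcal T^t$ and accept it with probability $1/(2\hat\varrho(Y))$, which lies in $[1/3,1]$. The accepted law is proportional to $(\varrho/\hat\varrho)\pi$. Since $|\varrho/\hat\varrho-1|\le\varepsilon/5$, this law is $\approx_\varepsilon\pi$. Each proposal needs one sample of $\hat\pi$ and $\lceil\beta t\rceil$ further calls. ∎

### A.7 Proof of Theorem 6.1

We hide a well in a small cap, in the spirit of the lower bound of Ge et al. (2018). Let $\sigma$ be the uniform law on the sphere and put $t(x)=\langle x,\theta\rangle$. We use the standard bounds $\sigma(t\ge c)\le e^{-dc^2/2}$ for $0<c<1$, and $\sigma(t\ge3/4)\ge e^{-O(d)}$.

Put $w=(a(t-1/2)_+)^d$, where $a$ is chosen so that $\sigma w=1$. The second cap bound gives $a=O(1)$. Define
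$$V_\theta=-\log(1+w),\qquad\pi_\theta=\tfrac12(1+w)\sigma,\qquad\varphi_\theta=\frac w{1+w}.$$

**Property 1.** As a function of $t$, the potential has first derivative bounded by $da$ and second derivative bounded by $2d^2a^2$. Hence $\beta=O(d^2)$.

The sphere has Ricci curvature $d-2$. The cap $\{t>1/2\}$ is convex, and $-\log w$ is convex on it. By the Bakry–Émery criterion, $\sigma$ and $w\sigma$ both have Poincaré constant at most $1/(d-2)$. Thus
$$(d-2)\,\pi_\theta(f^2)\le\pi_\theta|\nabla f|^2\qquad\text{whenever }\sigma f=\sigma(wf)=0 .$$
The min–max principle gives $\lambda_2\ge d-2$.

**Property 2.** We have $\pi_\theta\varphi_\theta=1/2$ and $\pi_\theta(\varphi_\theta(1-\varphi_\theta))=\sigma\varphi_\theta/2\le e^{-d/8}$. So $\varphi_\theta$ has variance at least $1/5$ for large $d$. Since $|\nabla\varphi_\theta|=|\nabla V_\theta|/(1+w)$,
$$\pi_\theta|\nabla\varphi_\theta|^2\le\sigma|\nabla V_\theta|^2=O(d^2e^{-d/8}).$$

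Let $\bar\varphi$ be $\varphi_\theta$ centered and normalized in $L^2(\pi_\theta)$. By Property 1,
$$1-\langle\bar\varphi,\phi_1\rangle^2\le\pi_\theta|\nabla\bar\varphi|^2/\lambda_2=O(de^{-d/8}).$$
The left side is the squared distance from $\phi_1$ to the span of the dictionary.

**Property 3.** Draw $\theta$ uniformly. Couple the run of the algorithm with a run in which $V=0$ and $\psi=(1,0)$. The two runs agree unless a query point or simulated path of the second run meets the cap $\{t\ge1/2\}$. The second run is independent of $\theta$.

On the sphere, $\Delta_x|x-y|^2\le2d$. Stop a path of the second run each time it has moved a Euclidean distance $1/4$ from the previous stop. By Dynkin's formula, the expected number of such moves in unit time is at most $32d$. The path is therefore covered by balls of radius $1/4$, centered on the sphere, whose expected number is at most $1+32d$. Each ball meets the cap with probability at most $e^{-d/32}$.

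Count the output as one more query. Averaged over $\theta$, the actual output lies in the cap with probability at most
$$(e^{d/40}+1)(1+32d)\,e^{-d/32},$$
which is below $1/10$ for large $d$. Hence the same bound holds for some fixed $\theta$. Since $\pi_\theta$ gives the cap mass at least $1/2$, the total variation distance is at least $2/5$. ∎
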